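# The Price of Non-Smoothness: An Exponential Law for Neural Contraction Metrics of Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contraction metric proves that trajectories approach each other, and its condition number sets the constant in that guarantee. For smooth discrete-time systems, the required condition number has a bound independent of the state dimension. We determine how it grows for the non-smooth loops produced by ReLU controllers. Suppose a loop with $n$ states contracts at a true rate $\rho_0$, a continuous metric is to certify a rate $\rho>\rho_0$, and $q=\rho_0/\rho$. Under a transversality condition, which holds for almost every linear plant and input layer, we construct a neural metric whose condition number is at most $\exp((1+O(q^2))\,nq^2/e)$ times a polynomial factor. It satisfies the Jacobian-free verification condition of Li et al. (2025). We prove a lower bound with the same leading constant $1/e$, valid for all continuous metrics on an open set of parameters. Exponential growth already occurs with one ReLU neuron and true overshoot 2, and it disappears when that neuron is replaced by a softplus.

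## 1 Introduction

Contraction theory certifies a nonlinear system by exhibiting a Riemannian metric $M(x)$ in which the dynamics shrink distances (Lohmiller and Slotine, 1998). If $\mu I\preceq M(x)\preceq\eta I$ and the certified rate is $\rho$, the gap between two trajectories after $t$ steps is at most $\sqrt{\eta/\mu}\,\rho^t$ times the initial gap. The condition number $\eta/\mu$ also enters the resulting disturbance and tracking bounds, and some synthesis methods minimize it directly (Tsukamoto and Chung, 2020). Learned metrics can now be formally verified (Fitzsimmons and Liu, 2024; Harapanahalli et al., 2026; Preciado, 2026). Li et al. (2025, 2026) brought ReLU-controlled discrete-time systems within reach by replacing the Jacobian inequality with a scalar condition on pairs of nearby states.

In this paper, we ask whether such certificates stay informative as the dimension grows. Li et al. (2025) aim at scalability, test planar systems, and observe that pushing $\eta$ toward $\mu$ can hinder learning. They leave open how large $\eta/\mu$ must be. Earlier results suggest a mild answer. For smooth systems, the classical converse construction (see Giesl, 2015; Tran et al., 2018) gives a bound with no dependence on dimension. For linear systems, quadratic certificates can overestimate the transient by a factor of order $n$ (Feron, 1994), and that order is the worst possible (arXiv:2612.44172). For arbitrarily switched linear systems, they can lose a factor $\sqrt n$ in the rate (Ando and Shih, 1998; Blondel et al., 2005). A ReLU loop, however, does not switch arbitrarily, because its state determines its activation pattern.

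The answer turns out to be exponential. At a kink of the controller, a continuous metric must serve all adjacent Jacobians at once. A kink of codimension $k$ can multiply the condition number by about $k$, while each time step recovers a factor $q^2$. Along a trajectory of a generic loop, the codimensions sum to at most $n$. The worst case is therefore about $\max_k(kq^2)^{n/k}\approx\exp(nq^2/e)$. We prove both directions of this estimate. Our contributions are:

- A **quantitative converse theorem** for smooth plants with piecewise affine controllers. For linear plants, its transversality hypothesis holds for **almost all parameters**, whatever the hidden weights.
- A **lower bound with the same leading exponent**, on open sets of parameters and for **every continuous metric**, however it is parametrized or trained.
- An **exponential separation between ReLU and smooth activations**, using a single neuron.

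## 2 Preliminaries

**Notations.** We study the closed loop

$$x_{t+1}=f(x_t),\qquad f(x)=g\big(x,\psi(Wx+b)\big),\qquad x\in\mathbb R^n. \tag{1}$$

The plant $g$ is $C^1$, the input layer has $W\in\mathbb R^{p\times n}$, and $\psi:\mathbb R^p\to\mathbb R^m$ is continuous and piecewise affine. That is, finitely many closed convex polyhedra $Q_i$ with nonempty interior cover $\mathbb R^p$, and $\psi(z)=K_iz+a_i$ on $Q_i$. We call the $K_i$ the slopes of $\psi$. This includes every ReLU or leaky ReLU network, with or without output saturation. For a linear plant,

$$f(x)=Ax+B\psi(Wx+b)+c,\qquad \theta=(A,B,c,W,b). \tag{2}$$

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_P^2=v^\top Pv$, and $\sigma(s)=\max(s,0)$. A *domain* is a bounded, open, connected, forward invariant set $\mathcal X$. Throughout, $0<\rho_0<\rho<1$ and $q=\rho_0/\rho$.

**Contraction Metrics.** The loop has *overshoot $C\ge1$ at rate $\rho_0$* on $\mathcal X$ if

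$$\|f^t(x)-f^t(y)\|\le C\rho_0^t\|x-y\| \tag{3}$$

for all $t\ge0$ and all $x,y$ in a neighborhood of $\overline{\mathcal X}$. We compare this true behavior with what the condition of Li et al. (2025) can certify.

**Definition 1 (Certificate).** A *$\rho$-certificate* on $\mathcal X$ is a continuous symmetric matrix function with $\mu I\preceq M(x)\preceq\eta I$, $\mu>0$, such that for some $\epsilon>0$,

$$\|f(x)-f(y)\|_{M(f(x))}\le\rho\|x-y\|_{M(x)}\qquad\text{for all }x,y\in\mathcal X\text{ with }\|x-y\|_\infty\le\epsilon. \tag{4}$$

It is *neural* if $M=\mu I+R^\top R$ for a matrix-valued ReLU network $R$. We let $\chi=\chi(f,\mathcal X,\rho)$ be the infimum of $\eta/\mu$ over all $\rho$-certificates, with $\chi=\infty$ if there are none.

The classical bound for smooth systems is the following.

**Proposition 2.** *If $f$ is $C^1$ and satisfies (3), then $\chi\le C^2/(1-q^2)$.*

**Proof:** Choose $H$ with $Cq^H<1$ and put $M=\sum_{t=0}^{H-1}\rho^{-2t}(Df^t)^\top Df^t$. Then $I\preceq M\preceq C^2(1-q^2)^{-1}I$, and telescoping gives $Df(x)^\top M(f(x))Df(x)\prec\rho^2M(x)$ on $\overline{\mathcal X}$. Compactness and integration along short segments give (4). ∎

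**Kinks.** Let $\mathcal I(x)=\{i:Wx+b\in Q_i\}$ and $J_i(x)=\partial_1g+\partial_2g\,K_iW$, with the derivatives taken at $(x,\psi(Wx+b))$. Each $J_i$ is continuous on $\mathbb R^n$. Since the $Q_i$ are closed,

$$\mathcal I(y)\subseteq\mathcal I(x)\quad\text{for all $y$ sufficiently near $x$}. \tag{5}$$

For an index set $\mathcal I$, fix a matrix $N_{\mathcal I}$ whose rows are a basis for the span of the rows of all $K_i-K_j$ with $i,j\in\mathcal I$. Let $k(\mathcal I)\le p$ be its number of rows. This number is nondecreasing in $\mathcal I$, and $k(\mathcal I(x))$ is the codimension of the kink at $x$.

**Definition 3 (Transversality).** A trajectory $(x_t)$ is *transversal* if, for some choice of $i_t\in\mathcal I(x_t)$, the rows of all the matrices

$$N_{\mathcal I(x_t)}W\Phi_t\quad(t\ge0),\qquad\text{where }\Phi_0=I,\quad\Phi_{t+1}=J_{i_t}(x_t)\Phi_t,$$

are jointly linearly independent.

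This is a version, along trajectories, of the linear independence kink qualification of Griewank and Walther (2016).

## 3 Conditioning for Non-Smooth Dynamics

We state the three main results, then prove the first two. The third is proved in Section 4.

**Theorem 4 (Upper bound).** *Suppose (1) satisfies (3) on a domain $\mathcal X$, and every trajectory starting in $\overline{\mathcal X}$ is transversal. Then*

$$\chi\le C^2\Big(n+\frac1{1-q^2}\Big)\exp\Big(\frac{nq^2}{e-(e-1)q^2}\Big). \tag{6}$$

*If $(p+1)q^2<1$, then also $\chi\le C^2/(1-(p+1)q^2)$. Both bounds hold when the infimum is restricted to neural certificates.*

**Theorem 5 (Genericity).** *Fix any continuous piecewise affine $\psi$. For Lebesgue almost every $\theta$, every trajectory of (2) is transversal.*

**Theorem 6 (Lower bound).** *In each case below there is a nonempty open set of parameters $\theta$ for which (2) satisfies (3) on all of $\mathbb R^n$, and the stated bound holds on every domain containing the unit ball.*

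*(a) For $n\ge4$ and the single neuron $\psi=\sigma$, we have $C=2$ and*
$$\chi\ge\tfrac12(2q^4)^{\lfloor n/2\rfloor-1}.$$

*(b) For $p\ge3$, $n\ge2p$, and a ReLU network $\psi$ with $O(p^3)$ neurons that depends only on $p$, we have $C=\sqrt{2p}$ and*
$$\chi\ge\tfrac12(pq^2)^{\lfloor n/p\rfloor-1}.$$

*(c) For $nq^2\ge8$ and a ReLU network $\psi$ that depends only on $q$, we have $C=3/q$ and*
$$\chi\ge\exp\Big(\frac{nq^2}{e+q^2}-3\Big). \tag{7}$$

The coefficients of $n$ in the exponents of (6) and (7) differ by a factor less than 4 for every $q$, and their ratio tends to 1 as $q\to0$. By Theorem 5, almost every loop in the open set of Theorem 6(c) obeys both bounds.

The first lemma bounds the cost of one kink. Its proof uses the determinant maximization of John (1948) and Kiefer and Wolfowitz (1960). The loss depends on the codimension rather than on $n$.

**Lemma 7.** *Suppose finitely many matrices $X_i$ agree on a subspace of codimension at most $k$. Then there is a probability vector $\lambda$ such that, for every $j$,*
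$$X_j^\top X_j\preceq(k+1)\sum_i\lambda_iX_i^\top X_i.$$

**Proof:** We may take $k$ to be the codimension of the largest subspace on which the matrices agree. The case $k=0$ is trivial. Otherwise write $X_i=X_1+Y_iN$, where $N$ has $k$ independent rows, $Y_1=0$, and $\bigcap_i\ker Y_i=\{0\}$. For a probability vector $\lambda$, put

$$E_i=Y_i-\sum_l\lambda_lY_l,\qquad\Sigma=\sum_i\lambda_iE_i^\top E_i.$$

The $k\times k$ matrix $\Sigma$ is positive definite when $\lambda$ is uniform. Choose $\lambda$ to maximize $\det\Sigma$.

Replacing $\lambda$ by $(1-s)\lambda+se_j$ changes $\Sigma$ to $(1-s)(\Sigma+sE_j^\top E_j)$. Differentiating the log determinant at $s=0$ gives $\operatorname{tr}(\Sigma^{-1}E_j^\top E_j)\le k$, so $E_j^\top E_j\preceq k\Sigma$. With $\bar X=\sum_i\lambda_iX_i$, we have $X_j=\bar X+E_jN$. Hence

$$\|X_jv\|^2\le\big(\|\bar Xv\|+\sqrt k\,\|Nv\|_\Sigma\big)^2\le(k+1)\big(\|\bar Xv\|^2+\|Nv\|_\Sigma^2\big)=(k+1)\sum_i\lambda_i\|X_iv\|^2.\qquad∎$$

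Next, transversality makes every sequence of adjacent Jacobians inherit the bound (3).

**Lemma 8.** *Under the hypotheses of Theorem 4, every trajectory in $\overline{\mathcal X}$ satisfies $\sum_tk(\mathcal I(x_t))\le n$. For every $T$ and every choice of $j_t\in\mathcal I(x_t)$,*
$$\|J_{j_{T-1}}(x_{T-1})\cdots J_{j_0}(x_0)\|\le C\rho_0^T.$$

**Proof:** The first claim counts independent rows in $\mathbb R^n$.

For the second, take $i_t$ and $\Phi_t$ from Definition 3, and write $N_t=N_{\mathcal I(x_t)}$. Let $\psi_t'(\xi)$ be the directional derivative of $\psi$ at $Wx_t+b$. It equals $K_j\xi$ on the tangent cone of $Q_j$, for each $j\in\mathcal I(x_t)$. All slopes of $\psi_t'-K_{i_t}$ vanish on $\ker N_t$, so

$$\psi_t'(\xi)=K_{i_t}\xi+\omega_t(N_t\xi)$$

for a continuous function $\omega_t$. Let $\zeta_t$ be the image under $N_t$ of an interior point of the tangent cone of $Q_{j_t}$. Since $N_t$ is onto and $K_{j_t}-K_{i_t}$ vanishes on its kernel, $\psi_t'(\xi)=K_{j_t}\xi$ whenever $N_t\xi$ is near $\zeta_t$.

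By the chain rule, the directional derivatives $u_t$ of $f^t$ at $x_0$ in the direction $u_0$ satisfy

$$u_{t+1}=J_{i_t}(x_t)u_t+\partial_2g\;\omega_t(N_tWu_t). \tag{8}$$

Temporarily replace $\omega_t(N_tWu_t)$ by the constant $\omega_t(\zeta_t)$. Then $N_tWu_t$ equals $N_tW\Phi_tu_0$ plus a constant. By transversality, we can choose $u_0$ so that $N_tWu_t=\zeta_t$ for all $t<T$. This sequence also solves (8).

It follows that near this $u_0$, the map $u_0\mapsto u_T$ defined by (8) equals $J_{j_{T-1}}(x_{T-1})\cdots J_{j_0}(x_0)$. That map is a pointwise limit of difference quotients of $f^T$, so it is $C\rho_0^T$-Lipschitz by (3). ∎

A continuous metric pays for a kink on a whole neighborhood of it. We therefore need these estimates for thickened kinks. Put

$$\mathcal I_\delta(x)=\bigcup_{\|y-x\|\le\delta}\mathcal I(y),\qquad k_\delta(x)=k(\mathcal I_\delta(x)).$$

**Lemma 9.** *Under the same hypotheses, for each $\rho_1>\rho_0$ there is $\delta>0$ such that Lemma 8 holds with $\mathcal I_\delta$ and $\rho_1$ in place of $\mathcal I$ and $\rho_0$.*

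**Proof:** By (3), all trajectories in $\overline{\mathcal X}$ converge uniformly to a fixed point $x_*$. Lemma 8, applied to the constant trajectory, gives $k(\mathcal I(x_*))=0$. By (5), there is a neighborhood $U$ of $x_*$ on which $k_\delta=0$ for all small $\delta$. Choose $H$ such that $C\rho_0^H<\rho_1^H$ and $f^t(\overline{\mathcal X})\subset U$ for $t\ge H$.

For all sufficiently small $\delta$, every trajectory has these properties:

- The sum $\sum_{t<H}k_\delta(x_t)$ is at most $n$.
- Products of length $1\le T<H$ with indices in $\mathcal I_\delta(x_t)$ have norm at most $C\rho_1^T$.
- Such products of length $H$ have norm at most $\rho_1^H$.

Otherwise, take counterexamples with $\delta\to0$, and pass to a subsequence along which the initial states converge and the finitely many indices are constant. By (5), the limiting trajectory contradicts Lemma 8.

The terms $k_\delta(x_t)$ vanish for $t\ge H$. Longer products split into blocks of length $H$ and one remainder. ∎

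**Proof of Thm 4:** Fix $\rho_1\in(\rho_0,\rho)$, put $q_1=\rho_1/\rho$, and take $\delta$ from Lemma 9.

*Step 1: an upper envelope.* For $x=x_0\in\overline{\mathcal X}$, define

$$G(x,v)=\sum_{T\ge0}\rho^{-2T}\Big(\prod_{t<T}\big(1+k_\delta(x_t)\big)\Big)\max_{j_t\in\mathcal I_\delta(x_t)}\big\|J_{j_{T-1}}(x_{T-1})\cdots J_{j_0}(x_0)v\big\|^2.$$

Separating the term $T=0$ shows that, for each $j\in\mathcal I_\delta(x)$,

$$G(x,v)\ge\|v\|^2+\rho^{-2}\big(1+k_\delta(x)\big)\,G\big(f(x),J_j(x)v\big). \tag{9}$$

Let $\gamma=q_1^2/(e-(e-1)q_1^2)$, which lies in $(0,1)$. Convexity gives $e^\gamma\le1+(e-1)\gamma$, so $q_1^2\le\gamma e^{1-\gamma}$. Using $s\le e^{s-1}$, we obtain

$$q_1^2(1+k)\le\gamma(1+k)e^{1-\gamma}\le e^{\gamma k}\qquad(k\ge0).$$

By Lemma 9, the $T$-th term of $G$ is at most

$$C^2\|v\|^2\prod_{t<T}\big[q_1^2(1+k_\delta(x_t))\big]\le C^2e^{\gamma n}\|v\|^2.$$

If $T\ge n$, at least $T-n$ of these codimensions vanish, which gives an extra factor $q_1^{2(T-n)}$. Therefore

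$$G(x,v)\le\bar\chi\|v\|^2,\qquad\bar\chi=C^2\Big(n+\frac1{1-q_1^2}\Big)e^{\gamma n}.$$

If $(p+1)q_1^2<1$, the bound $k_\delta\le p$ lets us take $\bar\chi=C^2/(1-(p+1)q_1^2)$ instead.

*Step 2: one backward step.* Let $\mathcal M$ be the convex set of continuous symmetric matrix functions on $\overline{\mathcal X}$ satisfying $\|v\|^2\le v^\top M(x)v\le G(x,v)$. It contains $I$. We claim that each $M\in\mathcal M$ has a successor $M'\in\mathcal M$ with

$$M'(x)\succeq\tfrac12I+\rho^{-2}J_j(x)^\top M(f(x))J_j(x)\qquad\text{for all }j\in\mathcal I(x). \tag{10}$$

Fix $y\in\overline{\mathcal X}$. The matrices $M(f(y))^{1/2}J_i(y)$, $i\in\mathcal I(y)$, agree on $\ker(N_{\mathcal I(y)}W)$. Take their weights $\lambda_i$ from Lemma 7 and set

$$M^y(x)=I+\rho^{-2}\big(1+k(\mathcal I(y))\big)\sum_{i\in\mathcal I(y)}\lambda_iJ_i(x)^\top M(f(x))J_i(x).$$

For $x$ near $y$, we have $\mathcal I(x)\subseteq\mathcal I(y)\subseteq\mathcal I_\delta(x)$. The second inclusion and (9) give $v^\top M^y(x)v\le G(x,v)$. At $x=y$, Lemma 7 gives (10) for $M^y$ with $I$ in place of $\frac12I$. The first inclusion and continuity then give (10) near $y$.

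All these inequalities are preserved by convex combinations. A finite partition of unity on $\overline{\mathcal X}$ therefore combines the $M^y$ into the required $M'$.

*Step 3: averaging.* Put $M_0=I$ and let $M_{l+1}$ be a successor of $M_l$. Choose an integer $L\ge4\bar\chi$ and set $\bar M=\frac1L\sum_{l<L}M_l$. Averaging (10) gives

$$\tfrac12I+\rho^{-2}J_j(x)^\top\bar M(f(x))J_j(x)\preceq\bar M(x)+\frac{M_L(x)-M_0(x)}L\preceq\bar M(x)+\tfrac14I$$

for $j\in\mathcal I(x)$. Also $I\preceq\bar M\preceq\bar\chi I$.

*Step 4: a neural certificate.* ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). Approximate $(\bar M-I)^{1/2}$ by such a network $R$, and put $M=I+R^\top R$. For a sufficiently close approximation, the upper bound on $M$ exceeds $\bar\chi$ by as little as we wish, and

$$J_j(x)^\top M(f(x))J_j(x)\prec\rho^2M(x)\qquad(x\in\overline{\mathcal X},\ j\in\mathcal I(x)).$$

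By compactness and (5), there is $\epsilon>0$ such that $J_j(y)^\top M(f(x))J_j(y)\preceq\rho^2M(x)$ whenever $x\in\overline{\mathcal X}$, $\|y-x\|_\infty\le\epsilon$ and $j\in\mathcal I(y)$. Along the segment from $x$ to such a $y$, the map $f$ is piecewise $C^1$, with derivative $J_j(\cdot)(y-x)$ for an active index $j$. Integration gives (4).

Letting $\rho_1\downarrow\rho_0$ proves both bounds. ∎

**Proof of Thm 5:** If $z$ lies in $Q_i$ for every $i\in\mathcal I$, then $(K_i-K_j)z=a_j-a_i$ for $i,j\in\mathcal I$. Thus $N_{\mathcal I}z$ equals a vector $\alpha_{\mathcal I}$ that depends only on $\mathcal I$.

Fix a finite itinerary, consisting of such sets $\mathcal I_t$ and indices $i_t\in\mathcal I_t$. Define its formal trajectory by

$$\hat x_0=x,\qquad\hat x_{t+1}=A\hat x_t+B\big(K_{i_t}(W\hat x_t+b)+a_{i_t}\big)+c.$$

The entries of the vectors $N_{\mathcal I_t}(W\hat x_t+b)-\alpha_{\mathcal I_t}$ are affine functions of $x$, with coefficients polynomial in $\theta$. Select any $s\le n+1$ of them. We claim that their $s\times(n+1)$ coefficient matrix has rank $s$ for almost every $\theta$. Its minors are polynomials, so it suffices to find one such $\theta$. That parameter need not realize the itinerary.

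Label the selected functions by pairs $(t,\nu)$, where $\nu$ is a row of $N_{\mathcal I_t}$. Take $B=0$, $c=0$ and $A$ diagonal. The column of coefficients of the $j$-th coordinate of $x$ is then

$$\big(\beta^t\,\nu w\big)_{(t,\nu)}\in\mathbb R^s,$$

where $\beta=A_{jj}$ and $w=We_j$ can be chosen freely for each $j$. Vectors of this form span $\mathbb R^s$. Indeed, if $\sum d_{t,\nu}\beta^t\nu w=0$ for all $\beta$ and $w$, then $\sum_\nu d_{t,\nu}\nu=0$ for each $t$, and so every $d_{t,\nu}$ is zero. Choose $b$ to make the column of constant terms nonzero. Then complete it to a basis with $s-1\le n$ columns of the displayed form. This proves the claim.

There are countably many itineraries and selections, so the claim holds for all of them outside one null set. For such a $\theta$, take any finite itinerary of an actual trajectory. All its associated affine functions vanish at $x_0$. Affine functions vanishing at $x_0$ form an $n$-dimensional space, so there are at most $n$ associated functions, and they are independent. Since they have a common zero, their linear parts are independent too. These are the rows in Definition 3. ∎

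## 4 Construction of Ill-Conditioned Loops

We start from small switched systems on which quadratic forms perform poorly. A delay line then gives a nearby closed loop enough freedom to sit on a kink for many consecutive steps, even after its parameters are perturbed.

### 4.1 From Switched Systems to Closed Loops

Let $\psi:\mathbb R^p\to\mathbb R^m$ be piecewise affine and positively homogeneous, so each slope $K_i$ is attained on an open cone. Let $A_0,B_0,W_0$ be matrices for which every $d\times d$ matrix

$$S_i=A_0+B_0K_iW_0$$

has $\ell_\infty$ operator norm at most 1. We say these data have *gain $a$ in $T$ steps* if all positive semidefinite $P_0,\dots,P_T$ satisfying $S_i^\top P_{t+1}S_i\preceq P_t$, for every $i$ and $t<T$, obey $\operatorname{tr}P_0\ge a\operatorname{tr}P_T$.

**Lemma 10.** *Suppose the data have gain $a$ in $T\ge1$ steps. Let $n\ge d+pT$ and $\chi_0<aq^{2T}$. On a nonempty open set of parameters, (2) satisfies (3) globally with $C=\sqrt{2d}$, and $\chi\ge\chi_0$ on every domain containing the unit ball.*

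*The parameters may include weights of $\psi$, provided $\psi$ stays positively homogeneous and its list of slopes depends continuously on them.*

**Proof:** Choose $0<r<\rho_0$ with $a(r/\rho)^{2T}>\chi_0$. Write $x=(v,w)$, where $v\in\mathbb R^d$ and $w=(w_1,\dots,w_T,w')$ with $w_j\in\mathbb R^p$. Let $\theta_0$ describe the loop

$$v^+=r\big(A_0v+B_0\psi(W_0v+\tau w_1)\big),\qquad w_j^+=rw_{j+1}\ \ (j<T),\qquad w_T^+=0,\quad w'^+=0.$$

*True overshoot.* In the norm $h(v,w)=\|v\|_\infty+\|w\|$, each matrix $J_i=A+BK_iW$ has norm at most $r+O(\tau)$. Fix $\tau>0$ so that all these norms are below $\rho_0$. They remain so near $\theta_0$, and then $f$ is globally $\rho_0$-Lipschitz for $h$. Since $\|x\|/\sqrt d\le h(x)\le\sqrt2\|x\|$, we obtain (3) with $C=\sqrt{2d}$.

*A trajectory that stays on the kink.* At $\theta_0$ we have $WA^t(0,w)=\tau r^tw_{t+1}$ for $t<T$. The matrix with block rows $W,WA,\dots,WA^{T-1}$ therefore has full row rank, both at $\theta_0$ and nearby. Hence the linear equations

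$$x_{t+1}=Ax_t+c,\qquad Wx_t+b=0\qquad(t<T)$$

have a solution with $x_0\to0$ as $\theta\to\theta_0$. Because $\psi(0)=0$, the points $x_0,\dots,x_T$ form a true trajectory of $f$. For $\theta$ near $\theta_0$, it lies in every domain containing the unit ball.

*Consequences for a certificate.* The matrix $W$ is onto. Thus, for each $i$ and $t<T$, the point $x_t$ is a limit of points $y$ near which $f$ is affine with Jacobian $J_i$. At those points, (4) implies $J_i^\top M(f(y))J_i\preceq\rho^2M(y)$. By continuity,

$$J_i^\top M(x_{t+1})J_i\preceq\rho^2M(x_t)\qquad\text{for all $i$ and $t<T$}. \tag{11}$$

Suppose the lower bound fails for a sequence of parameters tending to $\theta_0$. Normalize the corresponding certificates so that $I\preceq M\preceq\chi_0I$, and pass to a subsequence on which each $M(x_t)$ converges. Let $\hat P_t$ be the $v$-block of the limit.

At $\theta_0$ we have $J_i(v,0)=(rS_iv,0)$. So (11) shows that $P_t=(r/\rho)^{2t}\hat P_t$ satisfies the inequalities in the definition of gain. Therefore

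$$d\chi_0\ge\operatorname{tr}\hat P_0\ge a(r/\rho)^{2T}\operatorname{tr}\hat P_T\ge d\,a(r/\rho)^{2T},$$

which contradicts the choice of $r$. ∎

**Remark:** The proof uses only continuity of $M$ and the Jacobian inequality at smooth points. The lower bounds therefore apply to any method that certifies contraction in a continuous Riemannian metric.

### 4.2 The Networks

**Proof of Thm 6:** (a) Take $d=2$, $p=1$ and

$$A_0v+B_0\psi(W_0v)=\big(v_2,\ v_2+\sigma(-v_1-v_2)\big).$$

The two matrices are $S_0v=(v_2,v_2)$ and $S_1v=(v_2,-v_1)$. Both have $\ell_\infty$ norm 1. Since $S_0S_1e_1=-(1,1)$ and $S_1S_0e_2=(1,-1)$,

$$\operatorname{tr}P_t\ge\|(1,1)\|_{P_{t+2}}^2+\|(1,-1)\|_{P_{t+2}}^2=2\operatorname{tr}P_{t+2}.$$

The gain is thus $2^l$ in $2l$ steps. Apply Lemma 10 with $l=\lfloor n/2\rfloor-1$.

(b) Take $d=p$, $A_0=0$ and $B_0=W_0=I$. We realize rank-one sign matrices, of the kind behind the $\sqrt n$ gap for switched systems (Ando and Shih, 1998), as slopes of one continuous map.

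Let $s_1,\dots,s_D\in\{\pm1\}^p$ be the columns of the first $p$ rows of a Sylvester–Hadamard matrix of order $D$, where $p\le D<2p$. Then $\frac1D\sum_ls_ls_l^\top=I$.

For $i\le p$ and $l\le D$, choose distinct unit vectors $z^{il}\perp e_i$, which is possible because $p\ge3$. Surround them by pairwise disjoint open simplicial cones

$$\Omega_{il}=\{z:\ell_1^{il}z>0,\dots,\ell_p^{il}z>0\},\qquad\|\ell_j^{il}\|_1=1.$$

Define

$$\psi(z)=\sum_{i,l}s_l\,\sigma\big(\min\{z_i,\ell_1^{il}z,\dots,\ell_p^{il}z\}\big).$$

This is a positively homogeneous ReLU network with $O(p^3)$ neurons. The $(i,l)$ summand vanishes outside $\Omega_{il}$. Hence every slope is zero or has the form $s_l\ell$ with $\|\ell\|_1=1$, and so has $\ell_\infty$ norm at most 1.

Near $z^{il}+\varepsilon e_i$, for small $\varepsilon>0$, the slope is $s_le_i^\top$. Consequently $e_i^\top P_te_i\ge s_l^\top P_{t+1}s_l$ for all $i$ and $l$. Averaging over $l$ and summing over $i$ gives $\operatorname{tr}P_t\ge p\operatorname{tr}P_{t+1}$. Apply Lemma 10 with $T=\lfloor n/p\rfloor-1$ and $a=p^T$.

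(c) Take $p=\lfloor e/q^2\rfloor+1$ in (b). Then $p\ge3$ and $e<pq^2\le e+q^2<4$. It follows that $n\ge2p$, that $\sqrt{2p}\le3/q$, and that $\chi\ge\frac12e^{n/p-2}$. This implies (7). ∎

### 4.3 Perturbing the Hidden Weights

In Theorem 6(c), the hidden weights of $\psi$ are fixed. The order $nq^2$ survives when all weights vary. Consider networks of $p$ neurons written as

$$\psi_L(z)=\sigma(\zeta),\qquad\zeta=z+L\sigma(\zeta),$$

where $L$ is strictly lower triangular.

**Theorem 11.** *Let $nq^2\ge4e$. There are $p\le2e/q^2$ and a nonempty open set of $(\theta,L)$ on which (3) holds globally with $C=3/q$, and $\chi\ge\exp(nq^2/(2e)-2)$ on every domain containing the unit ball.*

**Proof:** For every $L$, the map $z\mapsto\zeta$ is a positively homogeneous homeomorphism. Hence all activation patterns occur. The slopes are $\Delta(I-L\Delta)^{-1}$ for diagonal 0–1 matrices $\Delta$, and they depend continuously on $L$.

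Let $d=\lfloor e/q^2\rfloor+1$ and $p=2d-2$. Choose $A_0,B_0,W_0,L$ to implement the following network. Its first $d-1$ neurons compute

$$y_1=v_1,\qquad y_{i+1}=y_i+\sigma(v_{i+1}-y_i).$$

Its first output is $y_d$. Each other output is $2\sigma(y_d)-y_d$, computed with a separate neuron.

The resulting switched matrices are exactly $se_i^\top$, where $i\le d$, $s\in\{\pm1\}^d$ and $s_1=1$. The average of $ss^\top$ is $I$, so the gain is $d^T$ as above. Take $T=\lfloor(n-d)/(2d-2)\rfloor$, which exceeds $nq^2/(2e)-2\ge0$. Since $dq^2>e$, Lemma 10 applies with $\chi_0=e^T$. ∎

## 5 Examples and Consequences

**One neuron.** Take a loop from the proof of Theorem 6(a), and replace its ReLU by a softplus. The new Jacobians are convex combinations of the two old ones, so the overshoot is still at most 2 at rate $\rho_0$. Proposition 2 now applies. Table 1 compares the two loops.

| State dimension $n$ | 22 | 42 | 102 | 202 |
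|---|---|---|---|---|
| ReLU: $\chi$ is at least | $98$ | $1.9\times10^4$ | $1.4\times10^{11}$ | $4\times10^{22}$ |
| Softplus: $\chi$ is at most | $51$ | $51$ | $51$ | $51$ |

*Table 1: Proved bounds for $\rho_0=0.95$ and $\rho=0.99$. The two loops have identical weights.*

**Width of the input layer.** Theorems 4 and 6(b) locate the onset of exponential growth to within one unit of width. If $p+1<1/q^2$, transversal loops have certificates with a dimension-free bound. If $p>1/q^2$ and $p\ge3$, exponential growth occurs on open sets.

**Need for transversality.** The planar loop $v^+=\rho_0(v_2,\max(v_2,-v_1))$ has overshoot $\sqrt2$, but its equilibrium lies on a kink. The calculation in Theorem 6(a) gives $\operatorname{tr}M(0)\ge2q^4\operatorname{tr}M(0)$. When $2q^4>1$, there is no certificate on any domain containing the origin. Thus Theorem 4 fails without transversality.

**Avoiding the loss.** The classical construction has a two-point form that remains valid for ReLU loops. Choose $H$ with $Cq^H\le1$ and put $\varphi=(\rho^{-t}f^t)_{0\le t<H}$. Under (3), telescoping gives

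$$\|\varphi(f(x))-\varphi(f(y))\|\le\rho\|\varphi(x)-\varphi(y)\|,\qquad1\le\frac{\|\varphi(x)-\varphi(y)\|^2}{\|x-y\|^2}\le\frac{C^2}{1-q^2}$$

for distinct $x,y\in\mathcal X$. This condition is also scalar and Jacobian-free. It escapes Theorem 6 because its local metric $D\varphi^\top D\varphi$ can jump across kinks.

## 6 Conclusion

Generic ReLU loops satisfying (3) admit neural contraction metrics at every rate above $\rho_0$. In the worst case, their optimal condition number is $\exp(\Theta(nq^2))$ up to the polynomial factor in (6), with leading constant $1/e$ as $q\to0$. A larger metric network or a stronger verifier cannot remove this growth, whereas smooth activations or a neural embedding $\varphi$ can.

We have not determined the exact exponent at fixed $q$. When all hidden weights are also generic, our bounds place the leading constant between $1/(2e)$ and $1/e$. The lower bounds hold on open sets, and how often trained controllers fall into such sets remains open.
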